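# When Does Equal Merit Imply Equality? Sharp Thresholds for Discrimination in a Hiring Market with Symmetric Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Automated hiring tools are usually audited on the premise that unequal outcomes trace back to unequal inputs. Kamp and Fish (2024) showed that this premise can fail: when identical firms and candidates bargain over wages, threats alone can sustain unequal pay at subgame perfect equilibrium. Their theorem is a sufficient condition. It requires $\tau\le\delta^2/(1+\delta)$, where $\delta$ discounts a further round of bargaining and $\tau$ discounts a new match. We determine exactly when this market can discriminate. First, we characterize all stationary equilibrium payoffs for all $\delta,\tau<1$, and show that two groups of candidates can receive different payoffs if and only if $\tau<2\delta^2/(1+\delta^2)$. Second, we drop stationarity and find the exact range of payoffs over all history-dependent equilibria. Above the same threshold, every agent receives exactly one half, unless public signals arrive during a negotiation. We solve the market with such signals as well, and find that it can sustain a pay ratio approaching two to one as $\tau=\delta\to1$.

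## 1 Introduction

Algorithms increasingly screen job candidates and recommend what to pay them. Most work on the fairness of these tools looks for a difference between groups that explains a difference in outcomes, such as a gap in qualifications or in training data. However, wages are also the result of negotiation, and what an agent obtains there depends on how everyone expects a refusal to be handled.

Kamp and Fish (2024) isolate this effect in a market with no differences in merit. Firms and candidates are matched at random and make alternating offers over a unit surplus. After a rejection, either side may leave to find a new partner. Another round multiplies payoffs by $\delta$, and a new match multiplies them by $\tau$. Their main theorem constructs subgame perfect equilibria (SPE) that pay two groups of candidates differently, provided that $\tau\le\delta^2/(1+\delta)$.

This hypothesis forces $\tau<1/2$, so it covers only markets where changing partners costs an agent more than half of its payoff. The theorem also has no converse. It therefore does not say whether cheaper matching removes discrimination, or how unequal an equilibrium can be. This paper answers both questions.

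Section 3 treats stationary strategies, the class that Kamp and Fish consider. We give necessary and sufficient conditions for a payoff vector to arise at SPE, for every $\tau<1$. Discrimination between candidates is possible exactly when
$$\tau<\tau^*:=\frac{2\delta^2}{1+\delta^2}.$$
This threshold is more than twice the earlier bound, and it tends to $1$ as $\delta\to1$. We also find the exact condition for discrimination when every match must end in immediate agreement.

Section 4 lets strategies depend on the past. If $\tau\le\tau^*$, one bit of history lets each group's pay be set independently within an explicit interval, and no further history enlarges that interval. If $\tau>\tau^*$, every SPE gives every agent $1/2$. These conclusions change if public signals arrive in the middle of a negotiation, and we find the exact interval and threshold in that case too.

Section 2 discusses earlier work. Proofs are in the appendix.

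## 2 Related Work

### 2.1 Discrimination Among Identical Agents

Identical groups can be treated differently at equilibrium through self-confirming investment in skills (Coate and Loury 1993), through search (Mailath, Samuelson, and Shaked 2000), or through ratings (Che, Kim, and Zhong 2020). Pęski and Szentes (2013) obtain discrimination from payoff-irrelevant information about past matches. Fish and Stark (2022) study beliefs about outside options in a hiring game.

Our model is that of Kamp and Fish (2024), whose Theorem 1 is, to our knowledge, the strongest previous result on its equilibria. We do not address their separate results on learning.

### 2.2 Bargaining with Outside Options

Ponsatí and Sákovics (1998) analyze the game of Rubinstein (1982) when both players can take fixed outside options. The condition for multiple equilibria in that game, the range of immediate agreements, and the threats that support them are theirs. They also exhibit equilibria with delay. Our Lemma 5 gives a self-contained version of their result for randomized strategies, under which the payoff set is a full triangle.

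Our bounds use the extremal-payoff method of Shaked and Sutton (1984). As Houba and Wen (2007) observe, that method needs care when disagreement can be more valuable than agreement, which happens in Section 4.

### 2.3 Bargaining in Markets

Rubinstein and Wolinsky (1985) derive outside options from re-matching. Ponsatí and Sákovics (2002) give a non-cooperative foundation for Nash bargaining in a search market, and case (U) of our Theorem 1 is the Nash split. History dependence is known to enlarge the set of outcomes in other trading games (Rubinstein and Wolinsky 1990; Abreu and Manea 2026). We borrow from Abreu (1988) the idea of punishing an agent with its worst equilibrium payoff. Our contribution is the exact payoff sets and thresholds for the hiring market.

## 3 Discriminatory Equilibria via Stationary Threats

This section describes the market and then characterizes its stationary equilibria.

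### 3.1 The Market Model

Each firm and candidate has one of finitely many *types*, which are labels with no effect on payoffs. An unmatched agent of type $i$ meets an agent of type $j$ from the other side with a fixed probability $\mu_{ij}$. A fair coin selects the first proposer. Each round then runs as follows.

1. The proposer offers the responder a share $x\in[0,1]$.
2. If the responder accepts, they receive $1-x$ and $x$ respectively, and are replaced in the market by newcomers.
3. Otherwise, each simultaneously chooses to stay or to opt out. If both stay, they swap roles and payoffs are multiplied by $\delta\in(0,1)$. If either opts out, the match *breaks up*: both are re-matched, and payoffs are multiplied by $\tau\in[0,1)$.

An agent who never agrees receives $0$. As in the calculations of Kamp and Fish, the first round is undiscounted. Agents may randomize.

A strategy profile is *stationary* if play in a match depends only on the two types and on what has happened in that match. Throughout, we write
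$$\underline w=\frac{1-\delta}{2(1-\tau)}.$$
Direct calculation gives $\tau^*<\delta$ and
$$\underline w<\tfrac12\iff\tau<\delta,\qquad (1+\delta)\tau\underline w\le\delta^2\iff\tau\le\tau^*.\tag{1}$$
In the second equivalence, equality holds on one side exactly when it holds on the other.

### 3.2 Disparity at Equilibrium

Consider one type of firm and two types of candidates, $c_1$ and $c_2$, which a firm meets with probabilities $p$ and $1-p$. Appendix A.3 covers more types. In a match with a $c_k$ candidate, let $w_k$ be the firm's expected payoff and $y_k$ the candidate's. The firm's overall payoff is $w_f=pw_1+(1-p)w_2$.

In this notation, Theorem 1 of Kamp and Fish states that if $\tau\le\delta^2/(1+\delta)$ and
$$\frac{1-\delta}{2}+\tau w_f\le w_k\le1-\underline w\qquad(k=1,2),\tag{2}$$
then some SPE has these payoffs with $y_k=1-w_k$. Our first theorem removes the hypothesis on $\tau$ and supplies the converse.

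**Theorem 1.** *Let $\delta\in(0,1)$, $\tau\in[0,1)$ and $p\in[0,1]$.*

*(a) A vector $(w_1,y_1,w_2,y_2)\in[0,1]^4$ is the payoff vector of a stationary SPE if and only if each $k\in\{1,2\}$ satisfies at least one of the following two conditions:*
$$y_k=\frac{1-\tau w_f}{2-\tau},\qquad w_k=1-y_k;\tag{U}$$
$$\begin{gathered}\tau\max\{w_f+\delta y_k,\ y_k+\delta w_f\}\le\delta^2,\\ y_k\ge\underline w,\qquad w_k\ge\frac{1-\delta}{2}+\tau w_f,\qquad w_k+y_k\le1.\end{gathered}\tag{T}$$
*When $w_k+y_k=1$ for both $k$, the SPE can be taken to be pure, with immediate agreement.*

*(b) Let $0<p<1$. A stationary SPE with $y_1\ne y_2$ exists if and only if $\tau<\tau^\ast$. In that case there is one with*
$$y_2=\underline w,\qquad y_1=\bar y:=\min\{1-\underline w,\ \delta^2/\tau-\delta\underline w\}>\underline w,$$
*where $\delta^2/0=\infty$. If $\tau>\tau^\ast$, all four payoffs equal $1/2$ in every stationary SPE.*

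Under (U), each offer is an ultimatum, and the responder receives its outside option. Under (T), the responder can credibly threaten to reject and make a counteroffer that barely keeps the proposer from leaving. The first line of (T), which we call the *threat inequality*, says that outside options are low enough for this threat to work.

The equilibria of Kamp and Fish all have immediate agreement. For such equilibria, Theorem 1 gives the following.

**Corollary 2.** *Let $0<p<1$, and consider stationary SPE in which every match ends in immediate agreement.*

*(a) If $\tau\le\delta^2/(1+\delta)$, then (2) is necessary as well as sufficient.*

*(b) Put $q=\min\{p,1-p\}$ and $\kappa=\frac{q(2-\tau)}{2-2\tau+q\tau}$. Such an SPE with $y_1\neq y_2$ exists if and only if either $\tau<2\delta^2/(1+\delta)$, or*
$$\tau<\delta\quad\text{and}\quad\tau\left(\tfrac12+\kappa\left(\tfrac12-\underline w\right)+\delta\underline w\right)\le\delta^2.\tag{3}$$

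### 3.3 Discussion

Take $\delta=0.9$. The earlier theorem applies up to $\tau\approx0.426$. Corollary 2 gives discrimination in pure strategies with immediate agreement up to $\tau\approx0.853$, whatever the group sizes. Past that point group size matters. Since $\kappa$ increases with $q$, condition (3) is easier to satisfy when the minority is small.

Discrimination remains possible up to $\tau^*\approx0.895$ if some offers are rejected at equilibrium. Rejections waste surplus and so lower outside options. Lower outside options make the threats credible, and the threats in turn sustain the rejections.

Waste also widens the gap between groups. The largest gap allowed by (2) is $(\delta-\tau)/(1-\tau p)$ when $c_1$ is favored. For every $\tau\le\delta^2$ we have $\bar y=1-\underline w$, so Theorem 1 gives the gap $(\delta-\tau)/(1-\tau)$, independently of $p$.

## 4 Discriminatory Equilibria via Records and Signals

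A hiring platform may keep records of past negotiations, so a guarantee of equality should not rest on stationarity. In this section we allow strategies to depend on the past, with any finite numbers of firm and candidate types.

### 4.1 Markets with Memory

Each match now begins with a *context*, which consists of everything the two agents know when they meet. Both observe it. It includes their types, and it may include the date, their past matches, or the history of the whole market. The coin for the first proposer is tossed after the context is fixed. Strategies are measurable, possibly randomized, functions of the context and the history of the match.

An agent's *value* at a context is its expected payoff before the coin toss. After a break-up, each agent's next context is drawn from a distribution that may depend arbitrarily on the old context and the history of the match. The agent's *exit payoff* is $\tau$ times its expected value at the next context. An SPE requires optimal play at every context and history.

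In a market *with signals*, the two agents also observe a common random signal at the start of each round. News from other negotiations is one example. In a market *without signals*, they observe only their own match while it lasts.

Our bounds hold for all choices of contexts and signal distributions. Our constructions use signals that are independent and uniform on $[0,1]$, when they use signals at all. They also use the large market assumption that a single break-up does not change the pool of agents. In particular, if all matches on the equilibrium path end in agreement, a returning agent meets a newcomer with probability one.

Given a number $w_{fc}$ for each firm type $f$ and candidate type $c$, we say that an SPE *implements* $(w_{fc})$ if every match between these types on the equilibrium path ends in immediate agreement, with expected payoffs $w_{fc}$ and $1-w_{fc}$.

### 4.2 Disparity at Equilibrium

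Define $w^*=\underline w$ if $\tau\le\tau^*$, and $w^*=1/2$ otherwise.

**Theorem 3.** *Consider a market without signals.*

*(a) In every SPE, each agent's value at each context lies in $[w^\ast,1-w^\ast]$.*

*(b) Suppose contexts show whether each agent is new or returning. Then every array $(w_{fc})$ with entries in $[w^\ast,1-w^\ast]$ is implemented by a pure SPE.*

For markets with signals, define a second threshold
$$\tau^{**}=1-\frac{1-\delta}{2\left(1-\sqrt{1-\delta}\right)^2}.$$
If $\tau\le\tau^{**}$, let $t_0$ be the smaller root of
$$t^2-(\delta+\underline w)t+\underline w=0,$$
which lies in $(0,\delta)$ by Lemma 7, and put $w^{**}=\min\{w^*,\,t_0/(1+t_0)\}$. If $\tau>\tau^{**}$, put $w^{**}=w^*$.

**Theorem 4.** *Consider a market with signals.*

*(a) In every SPE, each agent's value at each context lies in $[w^{\ast\ast},1-w^{\ast\ast}]$.*

*(b) Suppose contexts show whether each agent is new and, if not, how its last match ended. Then every array $(w_{fc})$ with entries in $[w^{\ast\ast},1-w^{\ast\ast}]$ is implemented by a pure SPE.*

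*In particular, with such records, unequal payoffs are possible if and only if $\tau\le\max\{\tau^\ast,\tau^{\ast\ast}\}$.*

### 4.3 Discussion

In (2), the pay of one group constrains the pay of the other through the firm's outside option. Theorem 3 shows that one bit of history removes this constraint. In our construction, every returning agent receives the lowest equilibrium payoff, so outside options no longer reflect what newcomers earn.

Without signals, the largest gap between two groups is therefore exactly $(\delta-\tau)/(1-\tau)$ for $\tau\le\tau^*$. This gap is still $\delta(1-\delta)/(1+\delta)$ at $\tau=\tau^*$, and it drops to zero immediately afterwards. Since $\tau^*<\delta$, making a new match as cheap as a counteroffer guarantees equal expected payoffs.

Signals can defeat this guarantee. Two agents who part with good records may each obtain more than half of a surplus elsewhere, so a break-up can be worth more to the pair than an agreement. A lottery that sometimes selects this break-up is then a cheap way to keep a threatened proposer from leaving.

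We have $\tau^{**}>\delta$ exactly when $\delta>\sqrt2-1/2$. For example, at $\tau=\delta=0.99$ every agent receives $1/2$ without signals. With signals, one group can receive about $0.662$ while another receives about $0.338$. As $\tau=\delta\to1$, these payoffs tend to $2/3$ and $1/3$.

Our results assume that the composition of the market is fixed and that matched agents have the same information. We leave open what happens without these assumptions, and which of these equilibria learning algorithms select.

## Appendix A: Section 3 Proofs

We measure continuation payoffs in units of the current round. Payoffs are bounded, and each rejection multiplies them by at most $\max\{\delta,\tau\}<1$. Hence a profile is an SPE exactly when no agent has a profitable one-shot deviation.

### A.1 A Single Match

Let $\Gamma(u_1,u_2)$ be a single match between agents $1$ and $2$, including the coin toss, in which a break-up pays the constants $u_1$ and $u_2$. Call $(u_1,u_2)$ *low* if
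$$u_1+\delta u_2\le\delta^2\quad\text{and}\quad u_2+\delta u_1\le\delta^2.$$
This is the condition of Ponsatí and Sákovics (1998). Adding the two inequalities shows that a low pair satisfies
$$u_1+u_2\le\frac{2\delta^2}{1+\delta}<\delta.\tag{4}$$

For a low pair, define
$$\mathcal V(u_1,u_2)=\left\{(V_1,V_2): V_i\ge u_i+\tfrac{1-\delta}{2}\text{ for } i=1,2,\quad V_1+V_2\le1\right\}.$$
For any other pair, let $\mathcal V(u_1,u_2)$ consist of the single point with $V_i=u_i+\frac12\max\{0,1-u_1-u_2\}$.

**Lemma 5.** *Let $u_1,u_2\in[0,1)$ be both positive or both zero. The set of SPE payoffs of $\Gamma(u_1,u_2)$ is $\mathcal V(u_1,u_2)$. Each of its points with $V_1+V_2=1$ is attained by a pure SPE with immediate agreement.*

*Proof.* We write $i$ and $j$ for the two agents, in either order.

**Necessity.** Fix an SPE. Agent $i$ can guarantee $u_i$ by offering $0$, rejecting every offer, and opting out. Total payoffs never exceed $\max\{1,u_1+u_2\}$. So if $u_1+u_2\ge1$, the payoffs are $(u_1,u_2)$, as claimed.

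Now assume $u_1+u_2<1$, so that continuation payoffs always sum to at most $1$. Let $R_i\ge u_i$ be the supremum of $i$'s continuation payoffs just after $i$ rejects an offer. Agent $i$ accepts every offer above $R_i$. Hence, in any round where $j$ proposes, $j$ gets at least $1-R_i$, and $i$ gets a payoff in $[u_i,R_i]$.

We claim that
$$R_i>u_i\quad\Longrightarrow\quad R_i\le\delta-u_j\ \text{ and }\ u_j\le\delta R_j.\tag{5}$$
Take a rejection by $i$ after which $i$ gets $r>u_i$. There, $i$ stays for sure and $j$ stays with positive probability. Let $v_i,v_j$ be the payoffs in the next round. Since $r$ is an average of $u_i$ and $\delta v_i$, we have $\delta v_i\ge r$. Since $j$ is willing to stay, $\delta v_j\ge u_j$. Now $v_i+v_j\le1$ gives $r\le\delta-u_j$, and $v_j\le R_j$ gives $u_j\le\delta R_j$. Letting $r$ approach $R_i$ proves (5).

If the pair is low, (4) and (5) give $R_j\le\delta-u_i$. So $i$ gets at least $1-\delta+u_i$ as first proposer and at least $u_i$ as first responder. Averaging puts the payoffs in $\mathcal V$.

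If the pair is not low, both $u_i$ are positive. Suppose $R_i>u_i$ for some $i$. Then (5) gives $R_j\ge u_j/\delta>u_j$, so (5) applies to both agents. It follows that $u_j\le\delta R_j\le\delta(\delta-u_i)$, and likewise with $i$ and $j$ exchanged. This makes the pair low, a contradiction. Hence $R_i=u_i$ for both agents. A proposer $i$ then gets exactly $1-u_j$ and the responder gets $u_j$, which averages to the stated point.

**Sufficiency when the pair is not low.** In every round, the proposer $i$ offers $u_j$ if $u_1+u_2\le1$, and offers $0$ otherwise. The responder $j$ accepts exactly the offers of at least $u_j$. After a rejection, $i$ opts out and $j$ stays.

A responder always receives its outside option, so staying would give $i$ only $\delta u_i\le u_i$. Since $i$ opts out, $j$'s choices are optimal. The prescribed offer gives $i$ the payoff $\max\{1-u_j,u_i\}$, which is the best available.

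**Sufficiency when the pair is low.** Put $\rho_j=\delta-u_i$, which exceeds $u_j$ by (4). We use the automaton in Table 1.

| State | Proposer $i$ | Responder $j$ | Transitions |
|---|---|---|---|
| Offer state $S(x,\alpha)$ | Offers $x$ | Accepts $x$ with probability $\alpha$. Accepts $x'\ne x$ iff $x'\ge\rho_j$. | If $x'\neq x$ is rejected, go to $T(1)$. If $x$ is rejected, go to $T(0)$ when $\alpha=1$, and to $T\big(\frac{x-u_j}{\rho_j-u_j}\big)$ when $\alpha<1$. |
| Opt-out state $T(\beta)$ | Stays with probability $\beta$ | Stays | If both stay, the next round starts in $S(u_i/\delta,1)$, with $j$ proposing. |

*Table 1: Strategies for a round in which $i$ proposes and $j$ responds.*

Call $S(x,\alpha)$ *admissible* if
$$u_j\le x\le\rho_j\quad\text{and}\quad\alpha(1-x)+(1-\alpha)u_i\ge1-\rho_j.$$
When $\alpha=1$, the second condition follows from the first. The state reached when both agents stay is admissible, because a low pair has $u_i\le u_i/\delta\le\delta-u_j=\rho_i$.

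In $T(\beta)$, agent $i$ gets $u_i$ from either action. Agent $j$ gets $(1-\beta)u_j+\beta\rho_j\ge u_j$ from staying. So neither deviates.

In an admissible $S(x,\alpha)$, rejecting an offer $x'\ne x$ gives $j$ exactly $\rho_j$. Rejecting $x$ gives $j$ the payoff $u_j\le x$ if $\alpha=1$, and exactly $x$ if $\alpha<1$. Thus $j$ responds optimally and receives $x$. Agent $i$ receives $\alpha(1-x)+(1-\alpha)u_i$, while any other offer yields at most $\max\{1-\rho_j,u_i\}=1-\rho_j$. So every admissible initial state gives an SPE.

Finally, take a point of $\mathcal V$ and write $V_i=u_i+\frac{1-\delta}2+e_i$. Then $e_i\ge0$ and $e_1+e_2\le\delta-u_1-u_2$. When $i$ proposes first, start in $S(x,\alpha)$ with
$$x=u_j+e_j,\qquad\alpha=\frac{1-\delta+e_i}{1-u_1-u_2-e_j}\in(0,1].$$
This gives $i$ the payoff $1-\delta+u_i+e_i$ and gives $j$ the payoff $u_j+e_j\le\rho_j$, so the state is admissible. Averaging over the coin gives $(V_1,V_2)$. If $V_1+V_2=1$, then $\alpha=1$, so the strategies are pure and agreement is immediate. ∎

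### A.2 The Stationary Market

Let $V_{ij}$ be the expected payoff of type $i$ in a match with type $j$, and let $W_i=\sum_j\mu_{ij}V_{ij}$.

**Proposition 6.** *An array $(V_{ij})$ with entries in $[0,1]$ is the payoff array of a stationary SPE if and only if every $W_i$ is positive and $(V_{ij},V_{ji})\in\mathcal V(\tau W_i,\tau W_j)$ for every firm type $i$ and candidate type $j$.*

*Proof.* By the one-shot deviation principle, a stationary profile is an SPE exactly when it induces an SPE of $\Gamma(\tau W_i,\tau W_j)$ for each pair of types. A responder gets at most $\max\{\delta,\tau\}$ by rejecting, so a first proposer gets at least $1-\max\{\delta,\tau\}>0$. Thus $W_i>0$, and Lemma 5 gives necessity.

Conversely, use Lemma 5 to choose an SPE of each $\Gamma(\tau W_i,\tau W_j)$ with payoffs $(V_{ij},V_{ji})$. With these strategies fixed, consider the map that sends a vector of payoffs from re-matching to the resulting vector of payoffs from entering the market. It is a contraction in the maximum norm, with modulus at most $\tau$. Both $W$ and the true payoff vector are fixed points, so they coincide. ∎

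*Proof of Theorem 1.* **Part (a).** Apply Proposition 6 with $u_f=\tau w_f$ and $u_k=\tau y_k$. Condition (T) says precisely that $(u_f,u_k)$ is low and that $(w_k,y_k)\in\mathcal V(u_f,u_k)$. Condition (U) can be rewritten as
$$y_k-u_k=w_k-u_f=\tfrac12(1-u_f-u_k).\tag{6}$$

In a stationary SPE we have $y_k>0$, so $y_k>u_k$. If $(u_f,u_k)$ is low, then (T) holds. Otherwise, the definition of $\mathcal V$ and the inequality $y_k>u_k$ force (6).

Conversely, each of (U) and (T) implies $w_k,y_k>0$. Under (U), the common value in (6) is therefore positive, so $(w_k,y_k)\in\mathcal V(u_f,u_k)$ if the pair is not low. If the pair is low, that value exceeds $(1-\delta)/2$ by (4), so (U) implies (T). In all cases Proposition 6 applies. The claim about pure strategies follows from Lemma 5.

**Part (b).** Suppose $\tau<\tau^*$. Then $\bar y>\underline w$ by (1). The vector with $w_1=w_2=y_2=\underline w$ and $y_1=\bar y$ satisfies (T) for both $k$, because $\underline w=\frac{1-\delta}{2}+\tau\underline w$.

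For the converse, take any stationary SPE. If both types satisfy (U), then $y_1=y_2=1-w_f$, and solving (U) shows that all payoffs are $1/2$. So suppose that some type $k$ satisfies (T). For either type $l$,
$$\begin{aligned}\text{(U)}&\ \Longrightarrow\ w_l-w_f=\frac{(1-\tau)(1-2w_f)}{2-\tau},\\ \text{(T)}&\ \Longrightarrow\ w_l-w_f\ge(1-\tau)(\underline w-w_f).\end{aligned}\tag{7}$$
Since $w_f$ is an average of $w_1$ and $w_2$, it follows that $w_f\ge m:=\min\{1/2,\underline w\}$. Also $y_k\ge m$, so the threat inequality gives $\tau(1+\delta)m\le\delta^2$.

If $m=1/2$, this gives $\tau<\delta$ and hence $\underline w<1/2$, a contradiction. Therefore $m=\underline w<1/2$, and $\tau\le\tau^*$ by (1). This proves the claim for $\tau>\tau^*$.

If $\tau=\tau^*$, the threat inequality forces $w_f=y_l=\underline w$ for every type $l$ that satisfies (T). By (7), such a type has $w_l\ge w_f$, while a type that satisfies (U) has $w_l>w_f$. As $0<p<1$, the latter is impossible. Both types therefore satisfy (T), and $y_1=y_2$. ∎

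*Proof of Corollary 2.* By Theorem 1, the payoffs in question are those that satisfy (U) or (T) with $y_k=1-w_k$.

**Part (a).** If $\tau\le\delta^2/(1+\delta)$, the threat inequality always holds. Then (U) implies (T), as shown above, and (T) reduces to (2).

**Part (b).** Suppose $\tau<2\delta^2/(1+\delta)$. At $w_k=y_k=1/2$, every inequality in (T) other than $w_k+y_k\le1$ is strict. So all $(w_1,w_2)$ near $(1/2,1/2)$ are attained.

Now suppose $\tau\ge2\delta^2/(1+\delta)$, and take an equilibrium with $y_1\ne y_2$. By (4), a type $k$ that satisfies (T) has $w_f+y_k\le1$, that is, $w_k\ge w_f$. This cannot hold for both types, since $w_1\neq w_2$. Nor can both types satisfy (U). So one type $k$, met with probability $q'$, satisfies (T), and the other type $l$ satisfies (U).

Write $w_k=1/2+g$. Solving (U) together with the definition of $w_f$ gives
$$w_f=\tfrac12+\kappa'g,\qquad w_l=\tfrac12+\frac{\tau\kappa'g}{2-\tau},\qquad\kappa'=\frac{q'(2-\tau)}{2-2\tau+q'\tau}\in(0,1).\tag{8}$$
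The conditions $w_k\ge w_f$, $w_k\ne w_l$ and $y_k\ge\underline w$ give $0<g\le1/2-\underline w$. In particular, $\tau<\delta$. The threat inequality becomes
$$\tau\left(\tfrac{1+\delta}2-(\delta-\kappa')g\right)\le\delta^2.$$
Since $\tau(1+\delta)/2\ge\delta^2$, this forces $\kappa'\le\delta$. The inequality therefore remains true when we raise $g$ to $1/2-\underline w$ and then lower $\kappa'$ to $\kappa$. The result is (3).

Conversely, assume (3). Let $k$ be the smaller group, take $g=1/2-\underline w>0$, and define payoffs by (8). Then $l$ satisfies (U), and $w_l\ne w_k$. For type $k$, the threat inequality is (3), and $y_k=\underline w$. Finally,
$$\tfrac{1-\delta}2+\tau w_f=(1-\tau)\underline w+\tau w_f\le1-\underline w=w_k,$$
so $k$ satisfies (T). ∎

### A.3 More Types of Firms and Candidates

Proposition 6 characterizes stationary payoffs for any finite numbers of types, and the threshold $\tau^*$ is unchanged. If $\tau<\tau^*$, give every firm $\underline w$ in every match, and give each candidate type $c$ any payoff $y_c\in[\underline w,\bar y]$ in all of its matches. Each pair $(\tau\underline w,\tau y_c)$ is low, and Proposition 6 yields an SPE with these payoffs. If $\tau>\tau^*$, all payoffs are $1/2$ by Theorem 3(a).

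## Appendix B: Section 4 Proofs

For $w\in[0,1/2]$, we write
$$a=\tau w,\qquad b=\tau(1-w),\qquad R=1-(2-\tau)w.$$
These will be the worst exit payoff, the best exit payoff, and the best payoff from rejecting an offer. They satisfy
$$R-a=1-2w,\qquad R-b=(1-\tau)(1-2w),\qquad1-a-R=2(1-\tau)w.\tag{9}$$
Markets with signals will be governed by the inequality
$$2(1-\tau)w(1-2w)\ge(1-\delta)(1-w)(1-2\tau w).\tag{Q}$$

### B.1 Bounds on All Equilibria

We first collect the algebra that we need.

**Lemma 7.** *Let $w$ range over $[0,1/2)$.*

1. *We have $R+a\le\delta$ if and only if $w\ge\underline w$.*
2. *If $w\ge\underline w$ and $a\le\delta R$, then $\tau\le\tau^\ast$, and hence $w\ge w^\ast$.*
3. *Inequality (Q) has a solution if and only if $\tau\le\tau^{\ast\ast}$. In that case $0<t_0<\delta$, and the least solution is $t_0/(1+t_0)$, where equality holds. Every solution has $a\le\delta b$.*
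4. *If $2b\le1$, then (Q) implies $w\ge\underline w$.*
5. *If $2b>1$, put $s=(1-a-b)/(b-a)$. Then $0<s<1$ and $1-a+sa=(1+s)b$. Moreover, (Q) is equivalent to $R+sa\le\delta(1+s)b$, and equality holds in one exactly when it holds in the other.*

*Proof.* Part 1 follows from the last identity in (9).

For part 2, the inequality $a\le\delta R$ remains true when $w$ is lowered to $\underline w$. There $R=\delta-a$, so it reads $(1+\delta)\tau\underline w\le\delta^2$. Now use (1).

For part 3, substitute $t=w/(1-w)\in[0,1)$. Then (Q) becomes
$$t(\delta-t)\ge\underline w(1-t),\quad\text{that is,}\quad t^2-(\delta+\underline w)t+\underline w\le0.$$
With $z=1-t$, we have
$$\frac{t(\delta-t)}{1-t}=2-\delta-z-\frac{1-\delta}{z},$$
whose maximum is $(1-\sqrt{1-\delta})^2$, attained at $z=\sqrt{1-\delta}$. So a solution exists exactly when $\underline w\le(1-\sqrt{1-\delta})^2$, which is the condition $\tau\le\tau^{**}$. The quadratic is positive at $t=0$, so the least solution is its smaller root. Every solution has $0<t<\delta$. Thus $w<\delta(1-w)$, which gives $a\le\delta b$.

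Part 4 follows from the identity $(1-w)(1-2\tau w)=(1-2w)+w(1-2b)$.

For part 5, note that $1-a-b=1-\tau>0$ and that $2b>1$ means $1-a-b<b-a$. So $0<s<1$. The definition of $s$ gives $1-a+sa=(1+s)b$. Using (9) and the definitions of $a$ and $b$, we obtain
$$R+sa=(1+s)b-2(1-\tau)w,\qquad(1+s)b=\frac{(1-w)(1-2\tau w)}{1-2w}.$$
The equivalence follows. ∎

In the next two lemmas, fix an SPE of a market with or without signals. Let $R$ be the supremum, over all contexts and histories, of the responder's continuation payoff just after a rejection. Define $w=(1-R)/(2-\tau)$, which agrees with the notation above.

**Lemma 8.** *We have $0<w\le1/2$. All values lie in $[w,1-w]$, so all exit payoffs lie in $[a,b]$. From the start of any round, the responder's payoff is at most $R$, and any agreement reached in that match under equilibrium play almost surely gives each agent a share of at least $a$.*

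*Proof.* Since $R\le\max\{\delta,\tau\}<1$, we have $w>0$. Let $\ell$ and $h$ be the infimum and supremum of all values. Exit payoffs lie in $[\tau\ell,\tau h]$.

A responder can secure $\tau\ell$ by rejecting and opting out, so it rejects every offer below $\tau\ell$. It accepts every offer above $R$. An offer above $R$ is therefore never optimal, since a slightly smaller one is also accepted. Hence the responder's payoff from the start of any round lies in $[\tau\ell,R]$, and so almost surely does its share in any agreement. The proposer's payoff is at least $1-R$.

Let $P$ be the supremum of proposers' payoffs at the start of a round. A round ends in an agreement, a break-up, or a swap of roles. Therefore
$$P\le\max\{1-\tau\ell,\ \tau h,\ \delta R\},\qquad R\le\max\{\tau h,\ \delta P\}.$$
Substituting the second inequality into the first and using $\delta<1$ gives $P\le\max\{1-\tau\ell,\tau h\}$.

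Suppose $\tau h\ge1-\tau\ell$. Then $h>0$ and $P,R\le\tau h$, so $h\le(P+R)/2\le\tau h$, which is impossible. Thus $P\le1-\tau\ell$. Averaging over the coin toss gives
$$\ell\ge\tfrac12(1-R+\tau\ell),\qquad h\le\tfrac12(1-\tau\ell+R).$$
The first inequality says that $\ell\ge w$. The second then gives $h\le1-w$, and so $w\le1/2$. Finally, $[\tau\ell,R]\subseteq[a,1-a]$ by (9), which proves the claim about shares. ∎

**Lemma 9.** *Suppose $w<1/2$. Then $a\le\delta R$. Moreover, either $w\ge\underline w$, or the market has signals and (Q) holds.*

*Proof.* By (9), $R>b\ge0$. Choose a rejection after which the responder $j$ gets a payoff $r>\max\{b,\delta R\}$. We may take $r$ arbitrarily close to $R$. Let $i$ be the other agent.

A break-up gives $j$ at most $b<r$. So $j$ stays for sure, and $i$ stays with positive probability. Let $v_j$ and $v_i$ be their expected payoffs in the next round, before any signal is drawn. Since $r$ is an average of an exit payoff and $\delta v_j$, and since $i$ is willing to stay,
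$$\delta v_j\ge r,\qquad\delta v_i\ge a.\tag{10}$$
Agent $i$ responds in that round, so $v_i\le R$. This proves $a\le\delta R$. For the second claim there are three cases.

**Case 1: no signals.** In the next round, almost every offer $x$ that $j$ makes is optimal, and so gives $j$ the payoff $v_j$. A rejection gives $j$ at most $\max\{b,\delta R\}<v_j$. Hence $x$ is accepted with positive probability, and $1-x\ge v_j$. Accepting is then optimal for $i$, so $i$'s payoff after this offer is $x\le1-v_j$.

Averaging over offers gives $v_i+v_j\le1$, and (10) gives $r+a\le\delta$. Letting $r$ approach $R$, we get $w\ge\underline w$ from Lemma 7(1).

**Case 2: signals, and $2b\le1$.** Every agreement or break-up gives the pair a total of at most $1$. So again $v_i+v_j\le1$, and $w\ge\underline w$.

**Case 3: signals, and $2b>1$.** Take $s$ from Lemma 7(5). By Lemma 8, an agreement gives shares $(z_j,z_i)$ with $z_i\ge a$. Therefore
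$$z_j+sz_i=1-(1-s)z_i\le1-a+sa=(1+s)b.$$
Exit payoffs satisfy the same bound, since each is at most $b$. So does perpetual disagreement. Discounting and taking expectations preserve the bound, so $v_j+sv_i\le(1+s)b$.

By (10), $r+sa\le\delta(1+s)b$. Letting $r$ approach $R$, we get (Q) from Lemma 7(5). ∎

*Proof of Theorems 3(a) and 4(a).* By Lemma 8, it suffices to show that $w\ge w^*$ without signals and $w\ge w^{**}$ with signals. Both are clear if $w=1/2$. Otherwise, apply Lemma 9. If $w\ge\underline w$, then Lemma 7(2) gives $w\ge w^*\ge w^{**}$. In the remaining case, the market has signals and (Q) holds. Then Lemma 7(3) gives $\tau\le\tau^{**}$ and $w\ge t_0/(1+t_0)\ge w^{**}$. ∎

### B.2 Equilibria Attaining the Bounds

*Proof of Theorem 3(b).* If $\tau>\tau^*$, the only array has all entries $1/2$. Since $(1/2,1/2)\in\mathcal V(\tau/2,\tau/2)$, Lemma 5 and Proposition 6 implement it in pure strategies.

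Suppose $\tau\le\tau^*$, and put $a=\tau\underline w$. By (1), the pair $(a,a)$ is low, and
$$\mathcal V(a,a)=\{(V_1,V_2):V_1,V_2\ge\underline w,\ V_1+V_2\le1\}.$$
In each match, let the agents play a pure SPE of $\Gamma(a,a)$ with immediate agreement, chosen by Lemma 5 to have the following payoffs.

- Two newcomers of types $f$ and $c$ receive $w_{fc}$ and $1-w_{fc}$.
- A returning agent who meets a newcomer receives $\underline w$, and the newcomer receives $1-\underline w$.
- Two returning agents receive $1/2$ each.

No match breaks up on the equilibrium path. So after any break-up, each agent meets a newcomer and has value $\underline w$. Every exit payoff is therefore $a$, and no one-shot deviation is profitable. ∎

*Proof of Theorem 4(b).* If $w^{**}=w^*$, the agents ignore the signals and play the equilibrium of Theorem 3(b).

Otherwise, put $w=w^{**}=t_0/(1+t_0)<w^*$, and define $a$, $b$ and $R$ from $w$. By Lemma 7(3) and (9), equality holds in (Q), and $a\le\delta b\le\delta R$. If $2b\le1$, parts 4 and 2 of Lemma 7 would give $w\ge w^*$. Hence $2b>1$, and Lemma 7(5) gives
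$$R+sa=\delta(1+s)b.\tag{11}$$

**Strategies within a match.** We use the states $S(x,1)$ for $x\in[a,R]$, $T(0)$ and $T(1)$ of Table 1, with $u_1=u_2=a$ and $\rho_1=\rho_2=R$. We make two changes.

First, we add an offer state $B$. Here the proposer offers $0$ and the responder rejects it. The proposer then opts out and the responder stays. If both stay instead, the next round starts in $S(a,1)$. Any offer $x'\ne0$ in state $B$ is accepted if and only if $x'\ge R$, and its rejection leads to $T(1)$.

Second, when both agents stay in $T(0)$ or $T(1)$, the next signal selects the state. It selects $B$ with probability
$$\lambda=\frac{a/\delta-a}{b-a},$$
and $S(a,1)$ otherwise. We have $\lambda\in[0,1]$ because $a\le\delta b$.

**Records and initial states.** A break-up immediately after the offer $0$ is rejected in state $B$ gives both agents a *good* record, whoever opted out. Every other break-up gives both a *bad* record. Only the latest record matters.

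We can give a chosen agent any value $w+e$ with $0\le e\le1-2w$. To do so, start in $S(R-e,1)$ when that agent proposes first, and in $S(a+e,1)$ otherwise. By (9), both offers lie in $[a,R]$, and the agent's value is $\frac12(1-R+a)+e=w+e$. We choose initial states so that:

- two newcomers of types $f$ and $c$ receive $w_{fc}$ and $1-w_{fc}$;
- against a newcomer, a returning agent receives $w$ with a bad record and $1-w$ with a good record;
- two returning agents receive $1/2$ each.

All matches on the equilibrium path end in immediate agreement, so a returning agent meets a newcomer. The exit payoff is therefore $a$ with a bad record and $b$ with a good record.

**Incentives.** Suppose both agents stay in $T(0)$ or $T(1)$, where $i$ has just proposed to $j$. The next round gives $(j,i)$ the payoffs $(b,b)$ with probability $\lambda$, and $(1-a,a)$ otherwise. By the choice of $\lambda$, agent $i$ expects $a/\delta$. Both payoff pairs lie on the line $z_j+sz_i=(1+s)b$, so by (11) agent $j$ expects
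$$(1+s)b-sa/\delta=R/\delta.$$
After discounting, continuing is worth $a$ to $i$ and $R\ge a$ to $j$. The actions in $T(0)$ and $T(1)$ are therefore optimal, and these states give the responder $a$ and $R$ respectively.

It follows that, in every offer state, the threshold $R$ is an optimal response to an unprescribed offer. Such an offer gives the proposer at most $\max\{1-R,a\}$, which equals $1-R$ by (9).

In $S(x,1)$, the prescribed offer gives the proposer $1-x\ge1-R$. The responder gets $x$ by accepting it and $a\le x$ by rejecting it.

In $B$, the prescribed offer gives the proposer $b$. This exceeds $1-R$, because $R>b>1/2$. The responder gets $b$ by rejecting it and $0$ by accepting it. After that rejection, the proposer gets $b$ by opting out and $\delta a\le b$ by staying. Given that the proposer opts out, the responder gets $b$ from either action.

No one-shot deviation is profitable, so the profile is a pure SPE that implements $(w_{fc})$.

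The last sentence of the theorem follows from parts (a) and (b), since $w^{**}<1/2$ exactly when $\tau\le\tau^*$ or $\tau\le\tau^{**}$. ∎
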